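# Minimax Balanced Subsampling for Convex Transfer Learning with a Partially Known Target

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many source observations must be kept when a subsample is drawn before the target problem is fully specified. The source losses are convex and Lipschitz on a bounded convex subset of $\mathbb R^p$. The target criterion is convex in the parameter, and concave and Lipschitz in $k$ quantities that are revealed later, such as a fusion weight, a Wasserstein radius, or class proportions. Regret is measured against the criterion that uses the entire source. For the $\ell_s$ norm with $2\le s\le\infty$, fixed $k\ge1$, $p\ge3k$, and $200p\le r\le e^{c\sqrt p}$, we prove that the minimax regret of a weighted subsample of size $r$ has exact order

$$\frac pr+\sqrt{\frac pr}\,\min\Big\{p^{-1/s},\ p^{-1/(2s)}\Big(\frac pr\Big)^{1/k}\Big\}.$$

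The rate is attained by an unbiased design that balances the source exactly at a few anchor targets and randomizes the remaining directions. For $k\le2$, its regret is $O((p+\log r)/r)$ in every norm, so one subsample serves all fusion weights and all Wasserstein radii in a bounded range. Independent sampling with inverse probability weights cannot improve on order $p^{-1/s}\sqrt{p/r}$ in the worst case, however its probabilities are optimized above a fixed multiple of the uniform ones.

**Keywords:** Balanced sampling, Distributionally robust optimization, Minimax regret, Optimal subsampling, Transfer learning

## 1. Introduction

A subsample of a large source dataset is rarely used only once. In transfer learning it is combined with target data under many fusion weights and robustness radii, and it may be reused after the composition of the target has changed. Wang and Wong (2026) proposed choosing such a subsample with the target in view. They draw $r$ observations independently, apply inverse probability weighting (IPW), fuse the resulting risk with the target risk, and optimize the sampling probabilities for Wasserstein robustness and kernel alignment. Their final estimator has the same stated limit law as target-only training, so the contribution of the source lies in the fusion criterion. This raises a basic question. How small can a subsample be if it must replace the source in every fusion problem that may later be posed, and how much is gained by knowing something about those problems?

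The literature on subsampling addresses the two extremes. For one known objective with strictly convex losses, $p+1$ weighted observations reproduce the minimizer exactly (Hanneke et al., 2025), but they need not be useful for any other objective. Independent sampling is cheap, and its probabilities can be tuned to reduce variance (Ma et al., 2015; Wang et al., 2018). For one convex Lipschitz objective on the Euclidean ball, it attains accuracy $\varepsilon$ with $\tilde O(p/\varepsilon+1/\varepsilon^2)$ draws, and this is nearly tight (Feldman, 2016; Carmon et al., 2024). At the other extreme, coresets approximate the whole risk function. Recent constructions for robust risks, regularized classifiers, and $\ell_1$ norms also have size proportional to $\varepsilon^{-2}$ (Huang et al., 2022; Alishahi et al., 2026; Reis and Rothvoss, 2026). Discrepancy methods improve this exponent for absolute-value and ReLU losses, but the gain disappears as $p$ grows (Matoušek, 1996; Siegel, 2023).

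A separate literature stores solutions instead of observations. Approximating the solution path of a concavely parameterized problem takes order $\varepsilon^{-1/2}$ solutions (Giesen et al., 2012), and order $\varepsilon^{-k/2}$ when there are $k$ tuning parameters (Blechschmidt et al., 2015). This exponent does not involve $p$, but it grows without bound in $k$.

We show that a subsample can improve on both approaches, and we determine by how much. In the range stated in the abstract, the size required for regret $\varepsilon$ is of exact order

$$\frac p\varepsilon+\min\Big\{\frac{p^{1-2/s}}{\varepsilon^2},\ \ p^{\,1-\frac{k}{s(k+2)}}\,\varepsilon^{-\frac{2k}{k+2}}\Big\}.\tag{1.1}$$

The exponent of $1/\varepsilon$ in the last term is governed by what is unknown about the target. It is below $2$ for every $k$, and below $k/2$ for $k\ge3$. With at most two unknown quantities, the cost is only $p/\varepsilon$. No smoothness or strong convexity is assumed. The lower bound applies to every choice of observations and probability weights, including choices made with full knowledge of the family of targets. To our knowledge, neither the upper nor the lower bound was previously available.

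The proofs combine several existing ideas. Exact balancing under an unbiased design is the principle of the cube method (Deville and Tillé, 2004). Repeatedly rounding the lightest observations follows Matoušek (1996) and Siegel (2023), and we round by the Gaussian projection of Rothvoss (2017). The use of nonnegative Bregman gaps is due to Carmon et al. (2024). Our anchors adapt the projection net of Dudley (1974), and the losses in our lower bound adapt those of Feldman (2016). The new steps are the reduction of a continuum of targets to about $r/p$ exactly balanced ones, a width bound for the remaining affine error, and a matching construction inside a $k$-parameter affine family.

Section 2 formulates the problem, and Section 3 describes the design. Section 4 states the theoretical results. Section 5 works out examples, and Section 6 concludes. All proofs of the theorems are in the appendix.

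## 2. Transfer-Aware Subsampling with a Partially Known Target

### 2.1 Fusion Criteria

Let $\ell_i(\theta)$ be the loss of parameter $\theta\in\Theta\subset\mathbb R^p$ on source observation $i\le n_S$. For a weight vector $w$, write

$$R_S(\theta;w)=\sum_{i=1}^{n_S}w_i\,\ell_i(\theta).$$

The full source is represented by reference weights $w^0$ in the probability simplex $\Delta_{n_S}$. These are usually uniform, but they may also be weights chosen to align the source with the target. A *subsample of size $r$* is a vector $w\in\Delta_{n_S}$ with at most $r$ nonzero entries. A random subsample is *unbiased* if $\mathbb Ew=w^0$.

Let $\lambda\in\Lambda\subset\mathbb R^k$ collect everything that is undecided when the subsample is drawn. Once $\lambda$ is revealed, the analyst minimizes

$$\Phi_w(\theta,\lambda)=\alpha(\lambda)R_S(\theta;w)+G(\theta,\lambda),\tag{2.1}$$

where $\alpha(\lambda)$ is the weight of the source and $G$ contains the target risk and any penalties. The designer knows $\alpha$, $G$, and the source. For example, $\lambda=\alpha$ and $G=(1-\alpha)\hat R_T$ give the weighted fusion criterion in Remark 1 of Wang and Wong (2026).

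### 2.2 Subsampling Regret

Put $\Phi=\Phi_{w^0}$, and define the full-source value and excess by

$$V(\lambda)=\min_{\theta\in\Theta}\Phi(\theta,\lambda),\qquad e(\theta,\lambda)=\Phi(\theta,\lambda)-V(\lambda).$$

The regret of a subsample is

$$\mathrm{Reg}(w)=\sup\big\{e(\hat\theta,\lambda):\ \lambda\in\Lambda,\ \hat\theta\in\arg\min\nolimits_{\theta\in\Theta}\Phi_w(\theta,\lambda)\big\}.\tag{2.2}$$

Because of the supremum, a bound on (2.2) remains valid when $\lambda$ is chosen by validation, or by an adversary who has seen the subsample.

## 3. Anchored Balanced Subsampling

The design has two stages. The first selects a few values of $\lambda$, called anchors, and linearizes every source loss at the corresponding solutions. The second discards observations while preserving the averages of these linearizations exactly. It can also preserve given features $\psi_i\in\mathbb R^D$, provided $D\le r/100$.

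For $c\in\Lambda$, let $\theta_c$ minimize $\Phi(\cdot,c)$. Choose subgradients $g_{i,c}$ of $\ell_i$ at $\theta_c$ that certify its optimality, as detailed in Appendix A.1, and set

$$L_{i,c}(\theta)=\ell_i(\theta_c)+\langle g_{i,c},\theta-\theta_c\rangle.$$

---

**Algorithm 1** Selection of Anchors

**Require:** source losses, $w^0$, $(\alpha,G,\Lambda)$, and size $r\ge200p$.

1. Set $M=r/(200p)$ and $h=12M^{-1/k}$.
2. Take an $h$-net $\mathcal Y$ of the Euclidean ball of radius $4$ in $\mathbb R^k$, with at most $M$ points.
3. For each $y\in\mathcal Y$, let $a(y)$ maximize $V(a)-\frac12|a-y|^2$ over $\Lambda$.
4. **Return** $\mathcal A=\{a(y):y\in\mathcal Y\}$ and the affine functions $L_{i,a}$ for $a\in\mathcal A$.

---

**Algorithm 2** Unbiased Balanced Reduction

Initialize $w\leftarrow w^0$. While $w$ has $m>r$ nonzero entries, perform the following round.

1. Let $I$ index the $n=\lceil m/2\rceil$ smallest nonzero weights.
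2. Let $H$ be the subspace of $x\in\mathbb R^I$ such that
$$\sum_{i\in I}x_i=0,\quad\sum_{i\in I}x_iw_i=0,\quad\sum_{i\in I}x_iw_i\psi_i=0,\quad\sum_{i\in I}x_iw_iL_{i,a}\equiv0\ \ (a\in\mathcal A).$$
3. Draw $\xi\sim N(0,I_n)$, and let $x$ be the Euclidean projection of $16\xi$ onto $H\cap[-1,1]^I$. Redraw until at least $3n/4$ coordinates of $x$ equal $\pm1$.
4. Update $w_i\leftarrow w_i(1+x_i)$ for $i\in I$.

**Return** $w$.

---

Algorithm 1 solves at most $M$ convex–concave saddle problems. Each round of Algorithm 2 removes at least one eighth of the remaining observations and needs at most two quadratic programs in expectation. We treat all these convex programs as solved exactly.

**Remark 1** *The design does not accelerate a single fit. Its cost is paid once, after which the source can be discarded. If $\psi_i$ are random Fourier features, the subsample has exactly the same feature-based maximum mean discrepancy to every target as $w^0$ has. Any alignment built into $w^0$ therefore survives subsampling.*

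## 4. Theoretical Properties

We work under three assumptions. Throughout, $|\cdot|$ denotes a Euclidean norm, and $C,c$ denote positive absolute constants.

**(A1)** $\Theta$ is a compact convex subset of the unit ball of a norm $\|\cdot\|$ on $\mathbb R^p$. Each $\ell_i:\Theta\to[-1,1]$ is convex and $1$-Lipschitz for this norm.

**(A2)** $\Lambda$ is a compact convex subset of the Euclidean unit ball of $\mathbb R^k$, with $k\ge1$. The map $\alpha:\Lambda\to[0,1]$ is affine and $1$-Lipschitz. The function $G$ is continuous, convex in $\theta$, and concave and $2$-Lipschitz in $\lambda$.

**(A3)** For some $\chi\in[p^{-1/2},1]$ and some Euclidean norm on $\mathbb R^p$, we have $\|\theta\|\le|\theta|\le\chi\sqrt p\,\|\theta\|$ for all $\theta$.

The numerical constants in (A1)–(A2) are normalizations. No relation between source and target is imposed. Assumption (A3) only records the geometry. It holds with $\chi=1$ for every norm by John's theorem, and with $\chi=p^{-1/s}$ for the $\ell_s$ norm when $2\le s\le\infty$.

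**Theorem 4.1** *Suppose (A1)–(A3) hold, $r\ge200p$, and $\delta\in(0,1/2]$. Let $\Gamma=k\log(r/\delta)$ and*

$$\varepsilon_r=\frac{p+\Gamma}{r}+\sqrt{\frac pr}\,\min\Big\{\chi,\ \sqrt\chi\Big(\frac pr\Big)^{1/k}\Big\}+\Big(\frac pr\Big)^{1/k}\sqrt{\frac\Gamma r}.$$

*Algorithms 1–2 return an unbiased subsample $w$ of size $r$ with $\sum_iw_i\psi_i=\sum_iw_i^0\psi_i$. With probability at least $1-\delta$, both of the following hold.*

*(i) For every $\lambda\in\Lambda$, every $\hat\theta$ that minimizes $\Phi_w(\cdot,\lambda)$ to within $\varepsilon_r$ satisfies $e(\hat\theta,\lambda)\le C\varepsilon_r$. In particular, $\mathrm{Reg}(w)\le C\varepsilon_r$.*

*(ii) $\sup_{\theta\in\Theta}|R_S(\theta;w)-R_S(\theta;w^0)|\le C\sqrt{(p+\Gamma)/r}$.*

The bound does not depend on $n_S$. For $k\le2$, part (i) reduces to $\mathrm{Reg}(w)\le C(p+\log(r/\delta))/r$ in every norm. Part (ii) protects against a misspecified family, since it gives the usual square-root guarantee for every target criterion outside the family as well.

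To state optimality, let $\mathcal R(p,k,s,r)$ be the supremum of $\inf_w\mathrm{Reg}(w)$ over all problems satisfying (A1)–(A2) for the $\ell_s$ norm, with any $n_S$ and uniform $w^0$. The infimum runs over all subsamples of size $r$.

**Theorem 4.2** *Let $2\le s\le\infty$, $p\ge3k$, and $200p\le r\le e^{c\sqrt p}$. Define*

$$\mathcal E=\frac pr+\sqrt{\frac pr}\,\min\Big\{p^{-1/s},\ p^{-1/(2s)}\Big(\frac pr\Big)^{1/k}\Big\}.$$

*Then $c\,\mathcal E\le\mathcal R(p,k,s,r)\le C_k\,\mathcal E$, where $C_k$ depends only on $k$. The lower bound holds throughout $p\le r\le e^{cp}$, already for $\alpha\equiv1$ and $G$ affine in $\lambda$.*

The two bounds match without logarithmic factors, and inverting them gives (1.1). In particular, unbiasedness costs only a constant factor. In the Euclidean case,

$$\mathcal E=\frac pr+\frac1{\sqrt r}\min\big\{1,\ p^{1/4}(p/r)^{1/k}\big\}.$$

For $k>4$ there are three regimes. The rate is $p/r$ up to $r=p^2$, it is $r^{-1/2}$ from there to $r=p^{1+k/4}$, and it is $p^{1/4+1/k}r^{-1/2-1/k}$ beyond that point.

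**Remark 2** *The lower bound does not rely on unfavorable tie-breaking. For each subsample we exhibit a $\lambda$ at which every minimizer has large excess. Duplicating observations shows that it persists for arbitrarily large $n_S$. It is a worst-case statement, and the hard losses are not smooth. Particular smooth or strongly convex models may allow smaller subsamples.*

The last result concerns the sampling class used by Wang and Wong (2026).

**Theorem 4.3** *Let $2\le s\le\infty$, $r\ge p\ge4$, and let $n_S$ be a multiple of $p$. There is a problem satisfying (A1)–(A2) for the $\ell_s$ norm, with $k=1$, linear losses, and uniform $w^0$, that has the following property. Let $\pi\in\Delta_{n_S}$ satisfy $\min_i\pi_i\ge c_0/n_S$. Draw $r$ indices independently from $\pi$, and give each draw of $i$ the weight $1/(rn_S\pi_i)$. The resulting weights satisfy*

$$\mathbb E\,\mathrm{Reg}(w)\ge c(c_0)\,p^{-1/s}\sqrt{p/r},$$

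*where $c(c_0)>0$ depends only on $c_0$.*

Thus even exact optimization of $\pi$ leaves the $r^{-1/2}$ rate in place. The improvement in Theorem 4.1 comes from dependence among the selections.

## 5. Examples

The examples below are analytical consequences of Section 4. We report no simulations.

### 5.1 Fusion Weight and Wasserstein Radius

Suppose the loss $\ell(\theta;z)$ takes values in $[0,1]$, is convex and $1$-Lipschitz in $\theta$, and is $1$-Lipschitz in $z$ for a transport metric $\mathsf d$. Given target observations $z_1^T,\dots,z_{n_T}^T$, the robust target risk has the dual form (Blanchet and Murthy, 2019)

$$\hat R_T^{\rho}(\theta)=\inf_{0\le\eta\le1}\{\eta\rho+\bar\varphi(\theta,\eta)\},\qquad\bar\varphi(\theta,\eta)=\frac1{n_T}\sum_{j=1}^{n_T}\sup_{z}\{\ell(\theta;z)-\eta\,\mathsf d(z_j^T,z)\}.$$

Values $\eta>1$ can be omitted because $\bar\varphi$ is constant in $\eta\ge1$. We place this risk inside the fusion criterion and consider

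$$\alpha R_S(\theta;w)+(1-\alpha)\hat R_T^\rho(\theta),\qquad\alpha,\rho\in[0,1].\tag{5.1}$$

Take $\lambda=(\alpha,\beta)$ with $\beta=(1-\alpha)\rho$. Then $\Lambda$ is a triangle in the unit disc, and

$$G(\theta,\lambda)=\inf_{0\le\eta\le1}\{\beta\eta+(1-\alpha)\bar\varphi(\theta,\eta)\}.$$

This is an infimum of $\sqrt2$-Lipschitz affine functions of $\lambda$. It is convex in $\theta$ because $\bar\varphi$ is jointly convex. Hence (A2) holds with $k=2$, and one subsample has regret at most $C(p+\log(r/\delta))/r$ simultaneously for all problems (5.1), with probability at least $1-\delta$.

If the source is an independent sample, its empirical risk has expected uniform error at most $C\sqrt{p/n_S}$, by symmetrization and Dudley's inequality. When $\log(n_S/\delta)\le p$, the subsampling regret reaches this same level with $r$ of order $\sqrt{p\,n_S}$.

### 5.2 Unknown Class Proportions

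Suppose the target is an unknown mixture of $J$ observed subpopulations. Replace $(1-\alpha)\bar\varphi$ by $\sum_j\gamma_j\bar\varphi_j$, where $\gamma_j\ge0$ and $\sum_j\gamma_j=1-\alpha$. The criterion is again concave in its unknown coefficients. After a rescaling that depends only on $J$, Theorem 4.1 applies with $k=J+1$. For two classes, the last term of (1.1) grows as $\varepsilon^{-6/5}$.

**Table 1:** Worst-case subsample size for regret $\varepsilon$, for fixed $k$ and sizes in the range of Theorem 4.2. The first row is the lower bound of Theorem 4.3. The other rows are exact orders.

| Design | Euclidean norm | Supremum norm |
|---|---|---|
| Independent IPW | $\varepsilon^{-2}$ | $p\,\varepsilon^{-2}$ |
| Optimal, $k\le2$ | $p/\varepsilon$ | $p/\varepsilon$ |
| Optimal, $k\ge3$ | $p/\varepsilon+\min\{\varepsilon^{-2},\,p^{\frac{k+4}{2k+4}}\varepsilon^{-\frac{2k}{k+2}}\}$ | $p\,\varepsilon^{-\frac{2k}{k+2}}$ |

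## 6. Concluding Remarks

For convex Lipschitz losses in high dimension, the value of knowing the target before subsampling is described by the number of quantities that remain unknown. Up to two unknown quantities cost order $p/\varepsilon$ observations. Any fixed number still permits a rate faster than $r^{-1/2}$ once $r$ exceeds a suitable power of $p$. These results measure how faithfully a subsample reproduces the fusion criterion. Whether fusion improves target prediction depends on the shift, about which we assume nothing.

Several questions remain open. We have not determined the sharp dependence on a growing $k$, or the minimax rate when $p$ is fixed and $r$ tends to infinity. Nonconvex losses are also outside the present analysis.

## Appendix A. Technical Proofs

### A.1 Notations and Lemmas

For bounded $U\subset\mathbb R^n$ and $\xi\sim N(0,I_n)$, let $\mathcal W(U)=\mathbb E\sup_{u\in U}\langle\xi,u\rangle$ and $\mathrm{rad}(U)=\sup_{u\in U}|u|$. We use the following standard facts. For (F1)–(F4), see Vershynin (2018, Chapters 4, 5, and 8).

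**(F1)** If $f$ is $L$-Lipschitz, then $P(f(\xi)>\mathbb Ef(\xi)+L\tau)\le e^{-\tau^2/2}$.

**(F2)** If $x$ is centered and $\langle x,u\rangle$ has sub-Gaussian norm at most $K|u|$ for all $u$, then $\mathbb E\sup_{u\in U}\langle x,u\rangle\le CK\mathcal W(U)$. This is Talagrand's comparison inequality.

**(F3)** A subset of a ball of radius $R$ in a $p$-dimensional normed space has an $h$-net of size at most $(1+2R/h)^p$. If $N(U,y)$ is the Euclidean covering number, then $\mathcal W(U)\le C\int_0^\infty\sqrt{\log N(U,y)}\,dy$.

**(F4)** For a class of events of VC dimension $v$, the expected uniform error of the frequencies in $M$ independent draws is at most $C\sqrt{v/M}$.

**(F5)** Let $f$ be affine. Under a log-concave law, $\mathrm{Var}(f)\le C(\mathbb E|f|)^2$ (Borell, 1974). If the density is proportional to $e^{-Q}$ on a convex set and $Q-|\theta|^2/(2\sigma^2)$ is convex, then $\mathrm{Var}(f)\le\sigma^2|\nabla f|^2$ (Brascamp and Lieb, 1976).

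**(F6)** The projection $\Pi$ onto a polytope is $1$-Lipschitz. For almost every $y$, its divergence at $y$ is the dimension of the smallest face containing $\Pi(y)$ (Meyer and Woodroofe, 2000; Tibshirani and Taylor, 2012).

Extend each $\ell_i$ to a convex $1$-Lipschitz function on $\mathbb R^p$ by infimal convolution with the norm. Fix $c\in\Lambda$. By the subdifferential sum rule, there are $g_{i,c}\in\partial\ell_i(\theta_c)$ such that $\theta_c$ minimizes $\alpha(c)\sum_iw_i^0L_{i,c}+G(\cdot,c)$ over $\Theta$. These are the subgradients used in Section 3, and their dual norms are at most one. Put

$$D_{i,c}=\ell_i-L_{i,c},\qquad D_c=\sum_iw_i^0D_{i,c}.$$

On $\Theta$, each $D_{i,c}$ is convex and $2$-Lipschitz, with values in $[0,4]$. The choice of subgradients gives

$$\alpha(c)D_c(\theta)\le e(\theta,c).\tag{A.1}$$

The net in Algorithm 1 exists. If $h\le4$, then $(1+8/h)^k\le(12/h)^k=M$. If $h>4$, the origin alone is a net.

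**Lemma 3 (Anchors)** *For every $(\theta,\lambda)\in\Theta\times\Lambda$, there is $a\in\mathcal A$ such that*

$$\alpha(\lambda)^2D_a(\theta)\le74\,\{e(\theta,\lambda)+h^2\}.$$

*Proof.* The function $\Phi(\theta,\cdot)$ is concave and $3$-Lipschitz, so it has a supergradient $q$ at $\lambda$ with $|q|\le3$. Define

$$\Psi(a)=\Phi(\theta,\lambda)+\langle q,a-\lambda\rangle-V(a).$$

Then $\Psi(a)\ge e(\theta,a)\ge0$ on $\Lambda$, and $\Psi(\lambda)=e(\theta,\lambda)$. Since $|\lambda-q|\le4$, some $y\in\mathcal Y$ has the form $y=\lambda-q+\zeta$ with $|\zeta|\le h$.

The functions $-V(a)+\frac12|a-y|^2$ and $\Psi(a)+\frac12|a-\lambda-\zeta|^2$ differ by a constant. Hence $a=a(y)$ minimizes the latter. Comparing it with $\lambda$ gives

$$e(\theta,a)+\tfrac12|a-\lambda-\zeta|^2\le e(\theta,\lambda)+\tfrac12h^2.$$

With $u^2=e(\theta,\lambda)+h^2$, it follows that $e(\theta,a)\le u^2$ and $|a-\lambda|\le3u$. By (A.1) and $D_a\le4$,

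$$\alpha(\lambda)^2D_a(\theta)\le2\alpha(a)^2D_a(\theta)+2|a-\lambda|^2D_a(\theta)\le2u^2+72u^2.\qquad\square$$

**Lemma 4 (One round)** *Let $H\subset\mathbb R^n$ be a subspace of codimension at most $n/16$ on which $\sum_ix_i=0$. Each draw in step 3 of Algorithm 2 is accepted with probability at least $1/2$. The accepted vector $x$ has a symmetric law, and at least $n/4$ of its coordinates equal $-1$. For every bounded $U$ and $\tau\ge1$,*

$$P\Big(\sup_{u\in U}|\langle x,u\rangle|>C\{\mathcal W(U)+\tau\,\mathrm{rad}(U)\}\Big)\le e^{-\tau^2}.$$

*Proof.* Let $\Pi$ be the projection onto $H\cap[-1,1]^n$. Let $\nu$ count the coordinates of $\Pi(16\xi)$ that lie in $(-1,1)$. The smallest face containing this point has dimension at least $\nu-n/16$. Gaussian integration by parts and (F6) give

$$16\,\mathbb E(\nu-n/16)\le\mathbb E\langle\xi,\Pi(16\xi)\rangle\le\mathbb E\|\xi\|_1\le n.$$

Thus $\mathbb E\nu\le n/8$, and $P(\nu\le n/4)\ge1/2$. The map $\Pi$ is odd and the acceptance event is symmetric, so $x$ has a symmetric law. Since $\sum_ix_i=0$, at most $n/2$ coordinates equal $+1$. At least $n/4$ therefore equal $-1$.

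The map $\xi\mapsto\langle\Pi(16\xi),u\rangle$ is odd and $16|u|$-Lipschitz. By (F1) and (F2), its supremum over $U$ has mean at most $C\mathcal W(U)$. That supremum is $16\,\mathrm{rad}(U)$-Lipschitz in $\xi$, so (F1) applies to it with $3\tau$ in place of $\tau$. Taking absolute values and conditioning on acceptance cost a factor of at most four, and $4e^{-9\tau^2/2}\le e^{-\tau^2}$. $\square$

In the next two lemmas, the weights satisfy $0\le w_i\le2/m$ for $i\in I$ and $\sum_{i\in I}w_i\le1$. All sums run over $I$.

**Lemma 5 (Nonnegative functions)** *Let $T\subset\Theta$, and let $d_i:T\to[0,4]$ be $2$-Lipschitz with $\sup_T\sum_iw_id_i\le S$. Then $U=\{(w_id_i(\theta))_i:\theta\in T\}$ satisfies*

$$\mathrm{rad}(U)\le\sqrt{8S/m},\qquad\mathcal W(U)\le C\sqrt{pS/m}.$$

*Proof.* We have $\sum_iw_i^2d_i^2\le8S/m$. Nonnegativity also gives

$$\sum_iw_i^2\{d_i(\theta)-d_i(\theta')\}^2\le\frac{4\|\theta-\theta'\|}{m}\sum_iw_i\{d_i(\theta)+d_i(\theta')\}\le\frac{8S}m\|\theta-\theta'\|.$$

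So $U$ is covered by $(1+2/y^2)^p$ balls of radius $y\sqrt{8S/m}$, and by one such ball if $y\ge1$. Apply (F3). $\square$

The next lemma is the source of the factor $\sqrt\chi$. Its proof uses integration by parts against a Gibbs measure, a familiar device in spin glass theory (Talagrand, 2011).

**Lemma 6 (Affine functions)** *Let $T$ be a nonempty compact convex subset of $\{|\theta|\le\chi\sqrt p\}$. Let $f_i$ be affine with $|\nabla f_i|\le L$ and $\sup_T\sum_iw_i|f_i|\le S$. Then $U=\{(w_if_i(\theta))_i:\theta\in T\}$ satisfies*

$$\mathcal W(U)\le C\sqrt{p/m}\,\min\big\{L\chi,\ \sqrt{L\chi S}\big\}.$$

*Proof.* Write $X(\theta)=\sum_i\xi_iw_if_i(\theta)$. Since $\mathbb EX(0)=0$ and $\mathbb E|\nabla X|\le L\sqrt{2/m}$, the first bound follows.

For the second, work in the affine hull of $T$, of dimension $p'\le p$. The case $p'=0$ is trivial. For $\beta>0$, let $\mu$ have density proportional to $e^{-Q}$ on $T$, where

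$$Q(\theta)=-\beta X(\theta)+\frac{|\theta|^2}{2\chi^2}.$$

We first recall why $\mathbb E_\mu Q\le\min_TQ+p'$. Put $Z(t)=\int_Te^{-t(Q-\min Q)}$. Contracting $T$ by the factor $1/t$ toward a minimizer of $Q$, and using convexity, gives $Z(t)\ge t^{-p'}Z(1)$ for $t\ge1$. Differentiation at $t=1$ proves the claim. Since $0\le|\theta|^2/(2\chi^2)\le p/2$ on $T$, we obtain

$$\sup_TX\le\mathbb E_\mu X+\frac{3p}{2\beta}.$$

The geometric mean of the two bounds in (F5) gives $\mathrm{Var}_\mu(f_i)\le CL\chi\,\mathbb E_\mu|f_i|$. Moreover, $\partial_{\xi_i}\mathbb E_\mu f_i=\beta w_i\mathrm{Var}_\mu(f_i)$. Gaussian integration by parts yields

$$\mathbb E\,\mathbb E_\mu X=\beta\sum_iw_i^2\,\mathbb E\,\mathrm{Var}_\mu(f_i)\le\frac{C\beta L\chi S}{m}.$$

Combining the last two displays and optimizing $\beta$ proves the second bound. $\square$

### A.2 Proof of Theorem 4.1

**The design.** In each round, the codimension of $H$ is at most

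$$(p+1)M+2+D\le r/50+r/100\le n/16.$$

Thus Lemma 4 applies. The weights remain in $\Delta_{n_S}$, and the support size falls from $m$ to at most $7m/8$. Symmetry of $x$ makes the weights a martingale with a bounded number of steps, which proves unbiasedness. Each $i\in I$ has $w_i\le2/m$, since at least $m/2$ weights are as large as $w_i$. The features $\psi_i$ and the functions $L_{i,a}$ are balanced exactly. Writing $\nu=w-w^0$ for the output $w$, we have

$$R_S(\theta;w)-R_S(\theta;w^0)=\sum_i\nu_iD_{i,a}(\theta)\qquad\text{for every }a\in\mathcal A.\tag{A.2}$$

**Localization.** Define

$$\kappa^2=\frac{p+\Gamma}r,\qquad B=\sqrt{\frac pr}\min\{\chi,\sqrt\chi\,h\}+h\sqrt{\frac\Gamma r},\qquad t=K(\kappa^2+B),$$

where $K\ge24$ is an absolute constant chosen below. Since $(p/r)^{1/k}\le h\le2400(p/r)^{1/k}$, we have $K\varepsilon_r\le t\le CK\varepsilon_r$.

Let $\mathcal B$ be a $1/r$-net of $\Lambda$ with at most $(3r)^k$ points. It is used only in the analysis. For $a\in\mathcal A$ and $b\in\mathcal B$, write $\alpha_b=\alpha(b)$ and define the compact convex set

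$$T_{ab}=\{\theta\in\Theta:\ \alpha_b^2D_a(\theta)\le74(t+h^2),\ \ \alpha_bD_b(\theta)\le t\}.$$

By Lemma 3 and (A.1), every $\theta$ with $e(\theta,b)\le t$ belongs to $T_{ab}$ for some $a$. On each nonempty $T_{ab}$, consider the three families

$$d_i=\alpha_b^2D_{i,a},\qquad d_i'=\alpha_bD_{i,b},\qquad f_i=\alpha_b(D_{i,a}-D_{i,b}).$$

The first two are nonnegative and satisfy the conditions of Lemma 5. The third equals $\alpha_b(L_{i,b}-L_{i,a})$, so it is affine, and

$$|\nabla f_i|\le2\alpha_b,\qquad|f_i|\le4\alpha_b,\qquad\alpha_b|f_i|\le d_i+d_i'.\tag{A.3}$$

By (A.2),

$$\Phi_w(\theta,b)-\Phi(\theta,b)=\sum_i\nu_id_i'(\theta)+\sum_i\nu_if_i(\theta).\tag{A.4}$$

For part (ii), we add one more family, namely $D_{i,a_0}$ on all of $\Theta$ for a fixed anchor $a_0$.

**A simultaneous event.** In a round with support size $m$, condition on the past. Apply Lemma 4 to each family, multiplied coordinatewise by the current weights on $I$, with

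$$\tau_m^2=\log(4|\mathcal A||\mathcal B|m/\delta)\le Ck\log(m/\delta).$$

The conditional probability that any of these bounds fails is at most $\delta/m$. The support sizes $m_j$ exceed $r$ and decrease geometrically, so $\sum_j1/m_j\le8/r\le1$. All bounds therefore hold in all rounds with probability at least $1-\delta$. We work on this event. Geometric decrease also gives

$$\sum_jm_j^{-1/2}\le\frac C{\sqrt r},\qquad\sum_j\frac{\tau_{m_j}}{\sqrt{m_j}}\le C\sqrt{\frac\Gamma r}.\tag{A.5}$$

**The nonnegative terms.** Let $w^{(j)}$ be the weights before round $j$. For a nonnegative family $d$ on its set $T$, let $S_j=\sup_T\sum_iw_i^{(j)}d_i$. By Lemmas 4 and 5, round $j$ changes the weighted sum, uniformly on $T$, by at most

$$C\kappa_j\sqrt{S_j},\qquad\text{where }\kappa_j=(\sqrt p+\tau_{m_j})/\sqrt{m_j}.$$

Hence $\sqrt{S_{j+1}}\le\sqrt{S_j}+C\kappa_j$, and $\sum_j\kappa_j\le C\kappa$ by (A.5). Because $t\ge\kappa^2$, in every round

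$$\sup_{T_{ab}}\sum_iw_i^{(j)}d_i\le C(t+h^2),\qquad\sup_{T_{ab}}\sum_iw_i^{(j)}d_i'\le Ct.\tag{A.6}$$

Summing the changes for $d'$ gives

$$\sup_{T_{ab}}\Big|\sum_i\nu_id_i'\Big|\le C\kappa\sqrt t.$$

For the additional family, $S_j\le4$ always. Summing its changes and using (A.2) proves part (ii).

**The affine term.** By (A.3) and (A.6), in every round

$$\alpha_b\sup_{T_{ab}}\sum_iw_i^{(j)}|f_i|\le C(t+h^2).$$

Apply Lemma 6 with $L=2\alpha_b$. The set of vectors $(w_i^{(j)}f_i(\theta))_{i\in I}$, $\theta\in T_{ab}$, has width at most

$$C\sqrt{p/m_j}\,\min\big\{\chi,\sqrt{\chi(t+h^2)}\big\}.$$

Since $|f_i|\le4\alpha_b$, its radius is at most $C\sqrt{(t+h^2)/m_j}$. Lemma 4 and (A.5) now give

$$\sup_{T_{ab}}\Big|\sum_i\nu_if_i\Big|\le C\sqrt{\frac pr}\min\big\{\chi,\sqrt{\chi(t+h^2)}\big\}+C\sqrt{\frac{\Gamma(t+h^2)}r}\le C(B+\kappa\sqrt t).$$

None of these constants depends on $K$, and $B+\kappa\sqrt t\le(K^{-1}+K^{-1/2})t$. For $K$ large enough, (A.4) therefore implies

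$$|\Phi_w(\theta,b)-\Phi(\theta,b)|\le t/8\qquad\text{whenever }b\in\mathcal B\text{ and }e(\theta,b)\le t.\tag{A.7}$$

**Conclusion.** Let $\hat\theta$ minimize $\Phi_w(\cdot,\lambda)$ to within $\varepsilon_r\le t/4$. Choose $b\in\mathcal B$ within $1/r$ of $\lambda$. Both $\Phi_w$ and $\Phi$ are $3$-Lipschitz in $\lambda$, and $6/r\le t/4$. Hence

$$\Phi_w(\hat\theta,b)\le\Phi_w(\theta_b,b)+t/2.$$

Suppose $e(\hat\theta,b)>t$. Some point $\theta'$ on the segment from $\theta_b$ to $\hat\theta$ then has $e(\theta',b)=t$. Convexity gives $\Phi_w(\theta',b)\le\Phi_w(\theta_b,b)+t/2$, while (A.7) gives $\Phi_w(\theta',b)\ge\Phi_w(\theta_b,b)+3t/4$. This is a contradiction. Thus $e(\hat\theta,\lambda)\le t+6/r\le2t$, which proves part (i). $\square$

### A.3 Proof of Theorem 4.2

Throughout, $\chi=p^{-1/s}$.

**Upper bound.** Apply Theorem 4.1 with $\delta=1/2$. We may assume $c\le1$, so

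$$\Gamma\le2k\log r\le2k\sqrt p\le2k\chi p.$$

Thus $\Gamma/r\le2kp/r$. Let $Y=(p/r)^{1/k}\sqrt{\Gamma/r}$ be the last term of $\varepsilon_r$. The display gives $Y\le C_k\sqrt\chi\,(p/r)^{1/2+1/k}$.

If $r\le p^{3/2}$, then $Y\le C_kp^{1/4}r^{-1/2}\le C_kp/r$. If $r>p^{3/2}$, then

$$Y\le r^{-1/(3k)}\sqrt{2k\log r}\;r^{-1/2}\le C_kr^{-1/2}\le C_k\chi\sqrt{p/r}.$$

In both cases $\varepsilon_r\le C_k\mathcal E$.

**Lower bound: common setting.** Assume $p\ge3k$ and $p\le r\le e^{cp}$. Taking $c$ small forces $p$ to exceed any required absolute constant. Let $d=\lfloor p/3\rfloor$ and $\chi_d=d^{-1/s}$, so $\chi\le\chi_d\le2\chi$. Take

$$\Theta=\big\{\tfrac13(\chi_du,\ \chi_dv,\ \mu,\ 0):\ u,v\in[-1,1]^d,\ \mu\in\mathbb R^k,\ |\mu|\le1\big\}.$$

This set lies in the $\ell_s$ unit ball. On it, $\chi_dv_l$ is $3$-Lipschitz, and so is $\langle z,u\rangle/d$ for every $z\in\{\pm1\}^d$.

For any $M\le e^{d/16}$, there are $c_1,\dots,c_M\in\{\pm1\}^d$ with $\langle c_j,c_{j'}\rangle\le d/2$ for $j\ne j'$. Indeed, a random pair violates this with probability at most $e^{-d/8}$, and a union bound applies.

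The losses below depend only on $(u,v)$. The next lemma uses $\mu$ to place many unrelated targets in one affine family.

**Lemma 7 (Embedding of targets)** *Let $H_1,\dots,H_M$ be continuous convex functions of $(u,v)$ with $|H_j|\le M^{-2/k}/4$. There are points $\lambda_j$ in the unit ball $\Lambda\subset\mathbb R^k$ and a function $G$ satisfying (A2), affine in $\lambda$, such that*

$$\min_\mu G(u,v,\mu;\lambda_j)=H_j(u,v)-|\lambda_j|^2/2.$$

*Proof.* By a volume comparison, $\Lambda$ contains $M$ points at mutual distance at least $M^{-1/k}$. Define

$$G=\max_j\big\{\langle\lambda_j,\mu\rangle-|\lambda_j|^2/2+H_j(u,v)\big\}-\langle\lambda,\mu\rangle.$$

At $\lambda=\lambda_j$, the $j$th term shows that $G\ge H_j-|\lambda_j|^2/2$. If also $\mu=\lambda_j$, the term with index $j'\ne j$ contributes

$$H_{j'}-\tfrac12|\lambda_{j'}-\lambda_j|^2-\tfrac12|\lambda_j|^2\le H_j-\tfrac12|\lambda_j|^2.$$

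So equality holds there. $\square$

Take $\alpha\equiv1$. It now suffices to construct losses and functions $H_j$ such that, for every subsample $w$, there is a $j$ for which every minimizer of $R_S(\cdot;w)+H_j$ has large excess for $R_S(\cdot;w^0)+H_j$.

**(a) The term $p/r$.** Let $q=\lfloor d/50\rfloor$ and $n_S=2q\lceil r/q\rceil$, so $2r\le n_S\le4r$. Partition the source into blocks of size $2q$. Let $J_1,\dots,J_M$ list all $q$-element subsets that lie within a block. Then $M\le r4^q\le e^{d/16}$. Define

$$\ell_i=\tfrac13\max\Big\{0,\ \max_{j:\,i\in J_j}\big(\langle c_j,u\rangle/d-\tfrac12\big)\Big\},\qquad H_j=\beta\big(1-\langle c_j,u\rangle/d\big),$$

where $\beta=\min\{M^{-2/k}/8,\ q/(12n_S)\}$. The conditions of (A1) and Lemma 7 hold. Moreover, $\ell_i=\frac16\mathbf 1\{i\in J_j\}$ at $u=c_j$, and $\ell_i=0$ at $u=0$.

A subsample of size $r$ omits at least half of some block, so it omits some $J_j$ entirely. The nonnegative function $R_S(\cdot;w)+H_j$ then vanishes exactly when $u=c_j$. Comparison with $u=0$ shows that the full-source excess there is at least

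$$\frac q{6n_S}-\beta\ge\frac q{12n_S}\ge c\,\frac pr.$$

**(b) The second term.** Put

$$n=2\lceil2r/d\rceil,\qquad\phi=\min\{1/2,\ n^{-2/k}/\chi_d\}.$$

Since $n$ is of order $r/p$, the quantity $\chi_d\sqrt{\phi/n}$ is within absolute constants of the second term of $\mathcal E$.

Let $K_0\ge1$ be an absolute constant such that every atom of $\mathrm{Bin}(n/2,\phi)$ is at most $K_0/\sqrt{n\phi}$. If $n\phi<16K_0^2$, then $\chi_d\sqrt{\phi/n}\le4K_0/n$, and part (a) suffices. Assume therefore that $n\phi\ge16K_0^2$. Set

$$n_S=nd,\qquad\tau=\frac{\sqrt{n\phi}}{8K_0n_S}.$$

*A random pattern.* Let $z\in\{0,1\}^n$ have independent Bernoulli$(\phi)$ coordinates, and let $\sigma$ be an independent uniform sign. Consider all events of the forms

$$\{\langle x,z\rangle>100\phi\}\qquad\text{and}\qquad\{\sigma\langle x,z\rangle<-\tau\},\qquad x\in\mathbb R^n.$$

They are halfspaces in $z$ and in $\sigma z$, respectively, so each class has VC dimension at most $n+1$. By (F4), for an absolute integer $K_1$ and $M=K_1n$, there are pairs $(z_j,\sigma_j)_{j\le M}$ whose frequencies match the probabilities of all these events to within $0.01$. Fix such pairs. Note that $M\le e^{d/16}$.

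*The instance.* Index the source by $(i,l)$ with $i\le n$ and $l\le d$. Let $\gamma=\chi_d/(1000K_1^2)$ and

$$\ell_{il}=\gamma\max\Big\{0,\ \max_{j:\,z_{ji}=1}\Big(\frac{\langle c_j,u\rangle}d-\frac34+\frac{v_l}4\Big)\Big\},$$

where an empty maximum is $-\infty$. These losses satisfy (A1). Put $y_j(u)=1-\langle c_j,u\rangle/d\in[0,2]$. The separation of the $c_j$ gives

$$\ell_{il}(c_j,v)=\gamma z_{ji}\frac{1+v_l}4,\qquad\ell_{il}(u,v)\ge\ell_{il}(c_j,v)-\gamma z_{ji}\,y_j(u).\tag{A.8}$$

If $\|z_j\|_1/n>100\phi$, set $H_j=0$. Otherwise set

$$H_j=101\gamma\phi\,y_j(u)+\frac\gamma4\Big(\sigma_j\tau-\frac{\|z_j\|_1}{n_S}\Big)\sum_{l\le d}v_l.$$

Since $d\tau\le\phi$ and $\chi_d\phi\le n^{-2/k}$, we have $|H_j|\le230\gamma\phi\le M^{-2/k}/4$. Lemma 7 therefore applies.

*Every subsample makes many sign errors.* Fix a subsample $w$ of size $r$. Define $\bar w,\nu^l\in\mathbb R^n$ by

$$\bar w_i=\sum_lw_{il},\qquad\nu_i^l=w_{il}-1/n_S.$$

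Call $j$ *regular* if $\langle\bar w,z_j\rangle\le100\phi$ and $\|z_j\|_1/n\le100\phi$. Both $\langle\bar w,z\rangle$ and $\|z\|_1/n$ have mean $\phi$. By Markov's inequality and the choice of the pattern, at most $0.04M$ indices are not regular.

Because $n\ge4r/d$, at least $d/2$ values of $l$ have at most $n/2$ retained observations. For such an $l$, choose $n/2$ coordinates at which $\nu_i^l=-1/n_S$. Conditionally on the other coordinates of $z$, the variable $\langle\nu^l,z\rangle$ is a constant minus $\mathrm{Bin}(n/2,\phi)/n_S$. Hence

$$P(|\langle\nu^l,z\rangle|\le\tau)\le(2\tau n_S+1)\frac{K_0}{\sqrt{n\phi}}\le\frac12.$$

It follows that $P(\sigma\langle\nu^l,z\rangle<-\tau)\ge1/4$. For each such $l$, at least $0.2M$ regular indices $j$ therefore satisfy

$$\sigma_j\langle\nu^l,z_j\rangle<-\tau.\tag{A.9}$$

By averaging, some regular $j$ satisfies (A.9) for at least $d/10$ values of $l$.

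*The resulting regret.* Fix this $j$. By (A.8) and regularity, replacing $u$ by $c_j$ lowers $R_S(\cdot;w)+H_j$ by at least $\gamma\phi\,y_j(u)$. Every minimizer thus has $u=c_j$. On that face the objective is affine in $v$, and the coefficient of $v_l$ is

$$\frac\gamma4\big(\langle\nu^l,z_j\rangle+\sigma_j\tau\big).$$

Whenever (A.9) holds, every minimizer has $\hat v_l=\sigma_j$. For the full source, the coefficient of each $v_l$ is $\gamma\sigma_j\tau/4$. Comparing with the point $u=c_j$, $v=-\sigma_j(1,\dots,1)$, the full-source excess is at least

$$\frac{\gamma\tau}4\sum_l(\sigma_j\hat v_l+1)\ge\frac{\gamma\tau d}{20}\ge c\,\chi_d\sqrt{\phi/n}.$$

The larger of the bounds in (a) and (b) is at least $c\,\mathcal E$. $\square$

### A.4 Proof of Theorem 4.3

Let $\chi=p^{-1/s}$ and $\Theta=[-\chi,\chi]^p$. Divide the source into $p$ equal groups, and give every observation in group $l$ the loss $\theta_l$. Take

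$$\alpha\equiv1,\qquad\Lambda=[-1,1],\qquad G(\theta,\lambda)=\frac{\lambda-1}p\sum_l\theta_l.$$

Let $W_l$ be the total IPW weight of group $l$, and put $\tau=1/(4\sqrt{pr})$. At $\lambda=\pm p\tau$, the coefficient of $\theta_l$ is $\pm\tau$ for the full source and $W_l-1/p\pm\tau$ for the subsample. If $|W_l-1/p|>\tau$, these have opposite signs for one of the two values of $\lambda$, which costs $2\chi\tau$. Therefore

$$\mathrm{Reg}(w)\ge\chi\tau\,\#\{l:|W_l-1/p|>\tau\}.\tag{A.10}$$

At least $p/2$ groups have total sampling probability at most $2/p$. For such a group, $rW_l$ is a sum of $r$ independent copies of a variable $X\in[0,1/c_0]$ with $\mathbb EX=1/p$ and $P(X>0)\le2/p$. The Cauchy–Schwarz inequality gives $\mathbb EX^2\ge1/(2p)$. Hence $\mathrm{Var}(X)\ge1/(4p)$.

Let $S=r(W_l-1/p)$. Then $\mathbb ES^2\ge r/(4p)\ge1/4$, and

$$\mathbb ES^4\le3(\mathbb ES^2)^2+c_0^{-2}\,\mathbb ES^2\le(3+4c_0^{-2})(\mathbb ES^2)^2.$$

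By the Paley–Zygmund inequality, $S^2>\mathbb ES^2/4$ with probability at least $9/\{16(3+4c_0^{-2})\}$. On that event, $|W_l-1/p|>\tau$. Taking expectations in (A.10) completes the proof. $\square$
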